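\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Universal Bound for Conditional Dirichlet Process Likelihoods in Bounded Moment Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A parametric likelihood ratio has expectation at most one when the true parameter is in the denominator. In this paper, we extend this universal bound to the marginal likelihood of the conditional Dirichlet process. The observations are i.i.d., and the means of $d$ fixed bounded functions are assumed to equal a known function of the parameter, which may be over-identified. The base measure has unit atoms at the vertices of a simplex that contains the range of these functions and has the true mean in its interior. We prove that the bound holds for every sample size and every distribution in the model, once the $d+1$ atoms used in the denominator are relocated by an explicit rule. The corresponding Bayes factor is therefore an e-value for every proper prior. Without relocation, the bound holds up to a factor free of the sample size and of the nuisance distribution, provided that each vertex has mass at least $d+2$. Under a nonsingular covariance and an interior empirical likelihood multiplier, a regular prior on a $k$-dimensional parameter loses at most $(k/2)\log n+O_p(1)$ in log evidence against the best possible e-value, whereas the universal portfolio loses $(d/2)\log n$. We also show that the Jeffreys substitute likelihood for the $p$-quantile satisfies the bound with the sharp constant $1/\min(p,1-p)$, and that no constant suffices for the pair of tertiles.
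\end{abstract}

\section{Introduction}

Since Ferguson (1973), the Dirichlet process $\mathcal D_\alpha$ has been the standard prior for an unknown distribution. Lee, Lee, Lee and Jo (2025) conditioned it on the value of a functional, so that the parameter of interest can be given any prior. For a vector of moments, their model is
\begin{equation}\label{eq:model}
\theta\sim\pi,\qquad F\mid\theta\sim\mathcal D_\alpha\Big(dF\,\Big|\int y\,F(dy)=\mu(\theta)\Big),\qquad y_1,\ldots,y_n\mid F\stackrel{i.i.d.}{\sim}F .
\end{equation}
They showed that under this conditional Dirichlet process (cDP) the marginal likelihood of $\theta$ is
\begin{equation}\label{eq:L}
L_n(\theta)=\frac{h(\mu(\theta);\alpha+nF_n)}{h(\mu(\theta);\alpha)},
\end{equation}
where $F_n$ is the empirical distribution and $h(\cdot\,;\beta)$ is the density of the mean of $F\sim\mathcal D_\beta$. Their aim was a true likelihood for $\theta$, one that can be used as in a parametric model.

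The function $L_n$ is a likelihood after $F$ has been averaged over the prior. That prior is carried by discrete distributions, so this fact says little about any particular $F$. A parametric likelihood has a property that involves no prior. If $\theta_0$ is the true value, then
\begin{equation}\label{eq:ub}
\E\,\frac{L_n(\theta)}{L_n(\theta_0)}\le1\qquad\text{for all $\theta$ and all $n$}.
\end{equation}
This gives the universal bound $1/c$ on the probability of misleading evidence of strength $c$ (Royall, 2000), and we use the same name for \eqref{eq:ub}. It also makes the Bayes factor against $\theta_0$ an e-value, that is, a nonnegative statistic with null expectation at most one, whatever the prior (Gr\"unwald, de Heide and Koolen, 2024). In this paper, we ask whether the cDP likelihood satisfies \eqref{eq:ub} under every $F$ with mean $\mu(\theta_0)$.

In the literature, substitutes for the likelihood have mostly been justified by limits. Monahan and Boos (1992) proposed a coverage criterion and showed that the substitute likelihood of Jeffreys (1961) for the median fails it. Lavine (1995) showed that this likelihood is asymptotically conservative. Lazar (2003) examined the empirical likelihood (Owen, 2001) by the same criterion, and Sueishi (2024) gave it a large sample justification. Schennach (2005) obtained the exponentially tilted empirical likelihood as a limit of marginal likelihoods, and Chib, Shin and Simoni (2018) proved a Bernstein--von Mises theorem for it. Royall and Tsou (2003) and Zhang (2009) controlled the probability of misleading evidence in large samples, for adjusted and empirical likelihoods respectively.

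Two lines of work give finite-sample results for means. The first concerns p-values. Gaffke (2005) conjectured, and Vlassis and Thomas (2026) proved, that a Dirichlet tail probability is a valid p-value for the mean of a nonnegative variable. Ming et al.\ (2026) studied the resulting interval. The second line builds e-values by sequential betting (Waudby-Smith and Ramdas, 2024), for example with the universal portfolio (Cover, 1991; Orabona and Jun, 2024). The universal portfolio mixes over a $d$-dimensional bet and pays $(d/2)\log n$ for learning it, even when the alternative has fewer than $d$ parameters. To our knowledge, neither line provides a likelihood for $\theta$ that satisfies \eqref{eq:ub}.

We prove that the cDP likelihood does so for bounded moments, in every dimension, after one modification. The base measure consists of $d+1$ unit atoms, and in the denominator these atoms are moved to data points or vertices. The modification is asymptotically negligible when the covariance is nonsingular. With larger vertex masses it can be traded for a constant factor. Under an interior condition, the resulting e-value pays only the parametric price $(k/2)\log n$ for a $k$-dimensional parameter. For a simple alternative its loss is bounded, and we give an example in which no betting strategy achieves this. Hao and Gr\"unwald (2024) found a related advantage of conditional e-values in exponential families.

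The proof averages a partition of unity for simplex splines over a Poisson arrangement of hyperplanes. The partition of unity is known in approximation theory (Neamtu, 2007; Barucq, Calandra, Diaz and Frambati, 2022), and we give a short proof of the form we need. A change of variables in the empirical likelihood program then identifies the normalizing factor as an average of Dirichlet densities.

Section 2 presents two lemmas on densities of Dirichlet means. Section 3 states the universal bound, its version for the unmodified likelihood, and the limit as $n\to\infty$. Section 4 treats the quantile and moment models, and Section 5 discusses the limits of the results. The proofs are in the supplementary material that follows the references.

\section{Densities of Dirichlet Means}

Let $d\ge1$ and $m=d+1$. Let $\Delta=\{u\in\R_+^m:\one^Tu=1\}$, with vertices $e_1,\ldots,e_m$ and relative interior $\Delta^\circ$. Densities on $\Delta$ are taken with respect to the Lebesgue measure of the first $d$ coordinates.

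A \emph{basis} is a list of $m$ linearly independent points of $\Delta$. We identify it with the matrix $B$ having these columns, and write $\beta_B$ for the measure with a unit atom at each column. For a list $Y=(y_1,\ldots,y_n)$ in $\Delta$ and $z\in\R^m$, define
\[
v_B(z;Y)=\operatorname{vol}_n\Big\{w\in\R_+^n:\ B^{-1}\Big(z-\sum_{i=1}^nw_iy_i\Big)\ge0\Big\}.
\]
For $n=0$, this is the indicator of $B^{-1}z\ge0$. The function $v_B$ is upper semicontinuous and homogeneous of degree $n$ in $z$. The uniform Dirichlet law on $n+m$ weights has density $(n+d)!$, and $B$ preserves coordinate sums. Hence
\begin{equation}\label{eq:hB}
h(u;\beta_B+nF_n)=(n+d)!\,\frac{v_B(u;Y)}{|\det B|}
\end{equation}
is a version of the density of the mean.

When $B$ is the identity matrix, we write $\alpha_0=\sum_j\delta_{e_j}$ for $\beta_B$ and $v$ for $v_B$, and we put
\[
h_n(u)=h(u;\alpha_0+nF_n)=(n+d)!\,v(u;Y).
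\]
The function $v(\cdot\,;Y)$ is nondecreasing in each coordinate. Together with homogeneity and upper semicontinuity, this shows that $h_n$ is continuous on $\Delta$.

We now define the relocated density for $n\ge1$. Consider the bases $B=(I,Z)$ formed by observations $y_i$, $i\in I$, and vertices $e_j$, $j\in Z$, where $I\neq\emptyset$ and $|I|+|Z|=m$. Let
\[
C_Z=\{\lambda\in\R^m:\lambda_j=0\text{ for }j\in Z,\ \lambda_j>0\text{ for }j\notin Z\},
\]
with the Lebesgue measure of its free coordinates. For $\mu\in\Delta^\circ$, set
\begin{equation}\label{eq:Lambda}
\Lambda_B(\mu)=(\det B)^2\int_{C_Z}e^{-\lambda^T\mu}\prod_{i\notin I}\lambda^Ty_i\,d\lambda,
\qquad
\bar h_n(\mu)=\frac{(n+d)!}{\sum_B\Lambda_B(\mu)}.
\end{equation}
We call $\mu$ \emph{generic} if it is not in the linear span of fewer than $m$ of the points $y_1,\ldots,y_n,e_1,\ldots,e_m$.

\begin{lemma}\label{lem:avg}
For every $\mu\in\Delta^\circ$,
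\[
\sum_B\Lambda_B(\mu)\,h(\mu;\beta_B+nF_n)\ge(n+d)!,
\]
with equality if $\mu$ is generic. In particular,
\[
0<\bar h_n(\mu)\le h_n^+(\mu):=\max_B\,h(\mu;\beta_B+nF_n).
\]
\end{lemma}

For generic $\mu$, the lemma says that $\bar h_n(\mu)$ is the average of the densities $h(\mu;\beta_B+nF_n)$ with weights proportional to $\Lambda_B(\mu)$. Each of these densities differs from $h_n(\mu)$ only in the location of the $d+1$ atoms of the base measure.

\begin{example}\label{ex:cat}
Suppose that every observation is a vertex and that $e_j$ occurs $r_j$ times. Then $v(u;Y)=\prod_ju_j^{r_j}/r_j!$. Only $Z=\{j:r_j=0\}$ contributes to \eqref{eq:Lambda}, and $\sum_B\Lambda_B(\mu)=\prod_jr_j!/\mu_j^{r_j}$. Thus $\bar h_n=h_n$, and $h_n(u)/\bar h_n(\mu)$ is the multinomial likelihood ratio.
\end{example}

The second lemma is the partition of unity. Let $a_1,\ldots,a_N\in\Delta$ have heights $t_1,\ldots,t_N\in\R$. If $B\subset\{1,\ldots,N\}$ indexes a basis, let $\lambda_B$ solve $\lambda^Ta_i=t_i$ for $i\in B$. Call $B$ \emph{simple} if $\lambda_B^Ta_i\ne t_i$ for all $i\notin B$. Let $S_B$ be the list of the points $a_i$ with $\lambda_B^Ta_i>t_i$.

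\begin{lemma}\label{lem:tile}
For every $n$ and almost every $u\in\Delta$,
\[
\sum_{B\ \mathrm{simple},\ |S_B|=n}v_B(u;S_B)\le\frac1{n!}.
\]
\end{lemma}

\section{The Bounded Moment Model}

\subsection{The model}

Suppose that $x_1,\ldots,x_n$ are i.i.d., that $\phi$ is a bounded $\R^d$-valued function, and that $\E\phi(x)$ is a known function of $\theta\in\Theta$. Choose a simplex containing the range of $\phi$, and let $y_i\in\Delta$ be the barycentric coordinates of $\phi(x_i)$. We take $\Delta$ as the sample space, so the model is \eqref{eq:model} with a measurable map $\mu:\Theta\to\Delta^\circ$. We impose the following condition on the true distribution.

\medskip
\noindent{\bf A1} The observations $y_1,\ldots,y_n$ are i.i.d.\ from a distribution $F$ on $\Delta$ with mean $\mu_0=\mu(\theta_0)\in\Delta^\circ$.
\medskip

The mean is automatically interior if the range of $\phi$ lies in the interior of the simplex. The distribution $F$ may be continuous, discrete or degenerate. The map $\mu$ need not be smooth or one-to-one, and $d$ may exceed both $n$ and the dimension of $\theta$.

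\subsection{The universal bound}

Take $\alpha=\alpha_0$. Then $h(\cdot\,;\alpha_0)=d!$ on $\Delta$, so the likelihood \eqref{eq:L} is proportional to $h_n(\mu(\theta))$.

\begin{theorem}[universal bound]\label{th:main}
Suppose {\bf A1} holds. For every $n\ge1$ and every $u\in\Delta$,
\[
\E\,\frac{h_n(u)}{h_n^+(\mu_0)}\le\E\,\frac{h_n(u)}{\bar h_n(\mu_0)}\le1.
\]
\end{theorem}

By Example \ref{ex:cat}, the second inequality is an equality for categorical data. Integrating over $u=\mu(\theta)$ and applying Markov's inequality gives the following.

\begin{corollary}\label{cor:bf}
Suppose {\bf A1} holds. Let $\pi$ be any proper prior, and define
\[
\mathcal E_n(\theta)=\frac{\int h_n(\mu(\vartheta))\,\pi(d\vartheta)}{\bar h_n(\mu(\theta))}.
\]
Then $\E\,\mathcal E_n(\theta_0)\le1$. For $0<\delta<1$, the set $\{\theta:\mathcal E_n(\theta)<1/\delta\}$ contains $\theta_0$ with probability at least $1-\delta$.
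\end{corollary}

With $h_n$ in place of $\bar h_n$, the statistic $\mathcal E_n(\theta)$ is the cDP Bayes factor against $\theta$, which is the ratio of the prior density to the posterior density at $\theta$. The corollary is thus a semiparametric version of the prior--posterior ratio construction (Waudby-Smith and Ramdas, 2020) at a fixed sample size. The prior may depend on $n$ and on the value being tested.

\subsection{The unmodified likelihood}

Some change in the denominator is needed for the constant one. Let $d=n=1$, identify $\Delta$ with $[0,1]$, and let $F$ have support $\{0,u\}$ with $0<\mu_0<u<1$. Since $v(u;y)=\min\{u/y,(1-u)/(1-y)\}$,
\[
\E\,\frac{h_1(u)}{h_1(\mu_0)}=1+\Big(1-\frac{\mu_0}u\Big)\frac{1-u}{1-\mu_0}>1.
\]
The next theorem shows that the excess is bounded when the vertices have enough mass. The rest of the base measure is arbitrary, and we use the versions of the densities that are continuous on $\Delta^\circ$.

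\begin{theorem}\label{th:literal}
Suppose {\bf A1} holds. Let $\alpha\ge(d+2)\alpha_0$ have finite total mass $A$, and let $\underline\mu$ be the smallest coordinate of $\mu_0$. For every $n\ge1$ and every $\theta$, the likelihood \eqref{eq:L} satisfies
\[
\E\,\frac{L_n(\theta)}{L_n(\theta_0)}\le C\,\frac{h(\mu_0;\alpha)}{h(\mu(\theta);\alpha)},\qquad C=e^{2m}A^d\,\underline\mu^{\,m-A}.
\]
\end{theorem}

The bound does not involve $n$, and it involves $F$ only through its mean. If $1/h(\mu(\theta);\alpha)$ is $\pi$-integrable, the exact cDP Bayes factor against $\theta_0$ is therefore a known multiple of an e-value.

\subsection{The likelihood ratio when $n\to\infty$}

We now fix $d$ and study the evidence against a value $\mu_0=\mu(\theta_0)\in\Delta^\circ$ that may be false. Define
\[
\ell_n(\mu_0)=\max\Big\{\sum_{i=1}^n\log\lambda^Ty_i:\ \lambda\ge0,\ \lambda^T\mu_0=1\Big\}.
\]
When the maximizer has positive coordinates, this is minus the log empirical likelihood ratio. We use the following conditions.
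\begin{enumerate}
\item[(B1)] The observations are i.i.d.\ from $F$ with mean $\mu_1$, and $H_0=\E\,yy^T$ is nonsingular.
\item[(B2)] There is $\xi\in(0,\infty)^m$ such that $\E\{y/\xi^Ty\}=\mu_0$.
\item[(B3)] For some $c>0$ and $k\ge0$, we have $\pi\{\theta:\|\mu(\theta)-\mu_1\|\le\varepsilon\}\ge c\varepsilon^k$ for all small $\varepsilon>0$.
\end{enumerate}
Condition (B1) says that the $d$ moment functions have a nonsingular covariance matrix. Condition (B2) says that the population multiplier is interior. It holds with $\xi=\one$ when $\mu_0=\mu_1$, and by the inverse function theorem it holds for all $\mu_0$ in a neighborhood of $\mu_1$. Condition (B3) holds for $\Theta\subset\R^k$ if $\mu$ is Lipschitz and the prior density is bounded below on a ball around the true value. It holds with $k=0$ if the prior has an atom there.

Put $H_j=\E\{yy^T/(\xi^Ty)^j\}$, $Q(t)=t^TH_0^{-1}t$ and $T_n=\sqrt n(\bar y-\mu_1)$.

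\begin{theorem}\label{th:limit}
Suppose (B1) and (B2) hold, and let $\kappa=\det H_1/(\det H_0\det H_2)^{1/2}$.
\begin{enumerate}
\item[(i)] Uniformly over bounded $t$ with $\one^Tt=0$,
\[
\frac{h_n(\mu_1+t/\sqrt n)}{\bar h_n(\mu_0)}=\{\kappa+o_p(1)\}\exp\Big\{\ell_n(\mu_0)-\frac12Q(t-T_n)\Big\}.
\]
\item[(ii)] If $\mu_0=\mu_1$, this ratio equals $\exp\{t^TH_0^{-1}T_n-Q(t)/2+o_p(1)\}$. In particular, $\bar h_n(\mu_0)/h_n(\mu_0)\to1$ in probability.
\item[(iii)] If (B3) also holds, then $\log\mathcal E_n(\theta_0)\ge\ell_n(\mu_0)-(k/2)\log n-O_p(1)$.
\item[(iv)] If $E_n$ is an e-value for all distributions on $\Delta$ with mean $\mu_0$, then $\log E_n\le\ell_n(\mu_0)+O_p(1)$.
\end{enumerate}
\end{theorem}

For a smooth model with derivative $\dot\mu$, part (ii) gives the likelihood ratio of a Gaussian experiment with information $\dot\mu^TH_0^{-1}\dot\mu$. This is the efficient information of Chamberlain (1987). Parts (iii) and (iv) show that the logarithmic loss depends on the number of parameters and not on the number of moments. The universal portfolio integrates $\prod_i\lambda^Ty_i$ against a smooth positive density on $\{\lambda>0:\lambda^T\mu_0=1\}$. By Laplace's method, its logarithm is $\ell_n(\mu_0)-(d/2)\log n+O_p(1)$. When $k<d$, the e-value $\mathcal E_n$ exceeds it by a factor of order at least $n^{(d-k)/2}$.

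\section{Applications}

\subsection{Quantile estimation}

Let $b(r;n,p)$ denote the binomial probability. The Jeffreys substitute likelihood for the $p$-quantile is
\[
L_J(\theta)=b\big(\#\{i:x_i\le\theta\};n,p\big).
\]
For several quantiles, it is the multinomial probability of the cell counts. Lee et al.\ (2025) related it to limits of the cDP likelihood. By Example \ref{ex:cat}, it is proportional to $h_n$ for the cell indicators. These moment functions change with $\theta$, so Theorem \ref{th:main} does not apply, and the answer depends on the number of quantiles.

\begin{theorem}\label{th:jeff}
Let $x_1,\ldots,x_n$ be i.i.d.\ with distribution function $F$.
\begin{enumerate}
\item[(i)] If $F(\theta_0)=p\in(0,1)$, then $\E\{L_J(\theta)/L_J(\theta_0)\}$ is at most $1/(1-p)$ for $\theta>\theta_0$ and at most $1/p$ for $\theta<\theta_0$. For every continuous $F$, these constants are the suprema over $n$ and $\theta$.
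\item[(ii)] Let $F$ be continuous, and let $L_J$ be the substitute likelihood for the two tertiles, with true value $\theta_0$. If $F(\theta_1)=2/3$ and $F(\theta_2)=5/6$, then $\E\{L_J(\theta_1,\theta_2)/L_J(\theta_0)\}\sim\sqrt{n/(6\pi)}$.
\end{enumerate}
\end{theorem}

For the median, one half of the Jeffreys Bayes factor is therefore an e-value for every proper prior and every sample size.

\subsection{Moment estimation}

Lee et al.\ (2025) estimated the mean, standard deviation, skewness and kurtosis of a distribution. For data in a known bounded interval, this is our model with $\phi(x)=(x,x^2,x^3,x^4)$, because these four parameters determine the first four moments. Fixing the skewness and kurtosis gives an over-identified model with $k=2$ and $d=4$. Corollary \ref{cor:bf} gives finite-sample confidence sets in both cases. In the second case, under (B1)--(B3), the evidence exceeds that of the universal portfolio by a factor of order at least $n$.

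A betting strategy could be tailored to the alternative, so the universal portfolio is not the only competitor. The next result shows that no such strategy matches the Dirichlet likelihood ratio, even for a scalar mean with a known alternative value.

Let $d=1$, identify $\Delta$ with $[0,1]$, and fix $0<\mu_0<\mu_1<1$. A betting strategy has wealth $W_n=\prod_{i\le n}\{1+t_i(y_i-\mu_0)\}$. The bet $t_i\in[-1/(1-\mu_0),1/\mu_0]$ may depend on $n$, $\mu_0$, $\mu_1$ and $y_1,\ldots,y_{i-1}$.

\begin{proposition}\label{pr:bet}
Let $F_s=s\,\delta_{\mu_1}+(1-s)\,\mathrm{Bernoulli}(\mu_1)$ for $1/4\le s\le1/2$.
\begin{enumerate}
\item[(i)] Under every $F_s$, we have $\log\{h_n(\mu_1)/\bar h_n(\mu_0)\}=\ell_n(\mu_0)+O_p(1)$.
\item[(ii)] Draw $s$ uniformly and then sample from $F_s$. For every $\eta>0$ there is $c>0$ such that, for all large $n$ and every strategy, $\log W_n\le\ell_n(\mu_0)-c\log n$ with probability at least $1-\eta$.
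\end{enumerate}
\end{proposition}

\section{Discussion}

For bounded moments, the cDP likelihood shares the basic sampling property of a parametric likelihood, up to the location of $d+1$ atoms. The property holds under each distribution in the model and at each sample size.

The results have several limits. Some restriction on the tails is unavoidable (Bahadur and Savage, 1956). Theorem \ref{th:jeff}(ii) shows that no bound free of $n$ holds in general when the moment function depends on the parameter. All bounds are for a fixed sample size, and we make no claim under optional stopping. The confidence sets are those of Corollary \ref{cor:bf}; we have not proved that the usual credible intervals have nominal coverage in over-identified models. It would also be useful to know the smallest vertex mass and the best constant in Theorem \ref{th:literal}.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

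Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1115--1122.

Barucq, H., Calandra, H., Diaz, J. and Frambati, S. (2022). Polynomial-reproducing spline spaces from fine zonotopal tilings. \emph{J. Comput. Appl. Math.} 402, 113812.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34, 305--334.

Chib, S., Shin, M. and Simoni, A. (2018). Bayesian estimation and comparison of moment condition models. \emph{J. Amer. Statist. Assoc.} 113, 1656--1668.

Cover, T. M. (1991). Universal portfolios. \emph{Math. Finance} 1, 1--29.

Cule, M. and Samworth, R. (2010). Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. \emph{Electron. J. Stat.} 4, 254--270.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. \emph{Ann. Statist.} 1, 209--230.

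Gaffke, N. (2005). Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. \emph{Math. Methods Statist.} 14, 451--467.

Gr\"unwald, P., de Heide, R. and Koolen, W. (2024). Safe testing. \emph{J. R. Stat. Soc. B} 86, 1091--1128.

Hao, Y. and Gr\"unwald, P. (2024). E-values for exponential families: the general case. Preprint.

Jeffreys, H. (1961). \emph{Theory of Probability}, 3rd ed. Oxford University Press.

Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

Lavine, M. (1995). On an approximate likelihood for quantiles. \emph{Biometrika} 82, 220--222.

Lazar, N. A. (2003). Bayesian empirical likelihood. \emph{Biometrika} 90, 319--326.

Lee, J., Lee, K., Lee, J. and Jo, S. (2025). Conditional Dirichlet processes and functional condition models. arXiv:2506.15932.

Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

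Monahan, J. F. and Boos, D. D. (1992). Proper likelihoods for Bayesian analysis. \emph{Biometrika} 79, 271--278.

Neamtu, M. (2007). Delaunay configurations and multivariate splines: a generalization of a result of B. N. Delaunay. \emph{Trans. Amer. Math. Soc.} 359, 2993--3004.

Orabona, F. and Jun, K.-S. (2024). Tight concentrations and confidence sequences from the regret of universal portfolio. \emph{IEEE Trans. Inform. Theory} 70, 436--455.

Owen, A. B. (2001). \emph{Empirical Likelihood}. Chapman and Hall/CRC.

Royall, R. (2000). On the probability of observing misleading statistical evidence. \emph{J. Amer. Statist. Assoc.} 95, 760--768.

Royall, R. and Tsou, T.-S. (2003). Interpreting statistical evidence by using imperfect models: robust adjusted likelihood functions. \emph{J. R. Stat. Soc. B} 65, 391--404.

Schennach, S. M. (2005). Bayesian exponentially tilted empirical likelihood. \emph{Biometrika} 92, 31--46.

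Sueishi, N. (2024). Large sample justifications for the Bayesian empirical likelihood. \emph{Econometric Theory} 40, 926--956.

Vlassis, N. and Thomas, P. S. (2026). An exact distribution-free test for means of nonnegative random variables. Preprint.

Waudby-Smith, I. and Ramdas, A. (2020). Confidence sequences for sampling without replacement. \emph{Adv. Neural Inf. Process. Syst.} 33.

Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. \emph{J. R. Stat. Soc. B} 86, 1--27.

Zhang, Z. (2009). Interpreting statistical evidence with empirical likelihood functions. \emph{Biom. J.} 51, 710--720.

\endgroup

\appendix
\section*{Supplementary Material}

\section{Proofs of Lemmas \ref{lem:avg} and \ref{lem:tile}}

\begin{proof}[Proof of Lemma \ref{lem:avg}]
Generic points are dense, each $\Lambda_B$ is continuous on $\Delta^\circ$, and each $v_B$ is upper semicontinuous. It therefore suffices to prove the equality for generic $\mu$. The last assertion then follows from \eqref{eq:Lambda}.

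For $w\in\R^n$, put $s(w)=\mu-\sum_iw_iy_i$. Given $E\in(0,\infty)^n$, the strictly concave function $\sum_iE_i\log w_i$ has a unique maximizer $w>0$ on the polytope $\{w\ge0:s(w)\ge0\}$. Among feasible points, it is characterized by the existence of $\lambda\ge0$ with
\begin{equation}\label{eq:kkt}
E_i=w_i\,\lambda^Ty_i\quad(i\le n),\qquad\lambda_js_j(w)=0\quad(j\le m).
\end{equation}
The vector $\mu$ is a combination of the $y_i$ and of those $e_j$ with $s_j(w)>0$. These vectors span $\R^m$ because $\mu$ is generic, so \eqref{eq:kkt} determines $\lambda$.

Let $P_Z=\{w>0:s_j(w)=0\text{ for }j\notin Z,\ s_j(w)\ge0\text{ for }j\in Z\}$. We have shown that $(\lambda,w)\mapsto(w_i\lambda^Ty_i)_{i\le n}$ is a bijection from the disjoint union of the sets $C_Z\times P_Z$ onto $(0,\infty)^n$. The union omits those $Z$ for which some $\lambda^Ty_i$ vanishes on $C_Z$. For such $Z$ and $i$, no basis $(I,Z)$ has $i\in I$, so all the weights $\Lambda_{(I,Z)}$ are zero.

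Next, we compute the Jacobian. Fix a remaining $Z$ with $P_Z\neq\emptyset$. Let $M$ be the matrix $(y_1,\ldots,y_n)$ with the rows in $Z$ deleted. It has full row rank $m-|Z|$, again because $\mu$ is generic. Let $\sigma$ be the measure on the level sets of $w\mapsto Mw$ defined by $dw=d\sigma\,d(Mw)$. Put $D=\operatorname{diag}(\lambda^Ty_i)$ and $W=\operatorname{diag}(w_i)$. By the Cauchy--Binet formula, the Jacobian with respect to $d\lambda\,d\sigma$ is
\[
\left|\det\begin{pmatrix}D&WM^T\\M&0\end{pmatrix}\right|
=\det D\,\det(MD^{-1}WM^T)
=\sum_{|I|=m-|Z|}(\det M_I)^2\prod_{i\in I}w_i\prod_{i\notin I}\lambda^Ty_i .
\]
Here $M_I$ consists of the columns in $I$, and $|\det M_I|=|\det B|$ for $B=(I,Z)$. By \eqref{eq:kkt}, $\sum_iE_i=\lambda^T\mu$. Hence
\[
1=\int_{(0,\infty)^n}e^{-\sum_iE_i}\,dE=\sum_{B=(I,Z)}\Lambda_B(\mu)\int_{P_Z}\prod_{i\in I}w_i\,d\sigma .
\]

Finally, parametrize $P_Z$ by $(w_i)_{i\notin I}$. Then $d\sigma=|\det B|^{-1}\prod_{i\notin I}dw_i$ and
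\[
(w_I,s_Z)=B^{-1}\Big(\mu-\sum_{i\notin I}w_iy_i\Big).
\]
In the volume $v_B(\mu;Y)$, fix the coordinates outside $I$. The section is empty unless $(w_I,s_Z)\ge0$, in which case it is the box $\prod_{i\in I}[0,w_i]$. Thus the integral over $P_Z$ equals $v_B(\mu;Y)/|\det B|$, and \eqref{eq:hB} gives the equality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tile}]
Append $n+1$ copies of each vertex $e_j$, with heights so large that every simple basis stays simple and keeps its list $S_B$. Then perturb the heights slightly, preserving these facts, so that every basis is simple. Both steps only add nonnegative terms to the sum. We prove equality for the new configuration.

Let $E_i$ be independent standard exponential variables, and define the convex function
\[
\Phi(\lambda)=\sum_iE_i(\lambda^Ta_i-t_i)_+ .
\]
Its subdifferential at $\lambda_B$ is the parallelepiped
\[
K_B=\sum_{i:\,\lambda_B^Ta_i>t_i}E_ia_i+\sum_{i\in B}[0,E_i]\,a_i .
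\]
Its other subdifferentials are finitely many sets of dimension less than $m$. All of them lie in the zonotope $K=\sum_i[0,E_i]\,a_i$.

If $z\in K$, the piecewise linear function $\Phi(\lambda)-\lambda^Tz$ is bounded below and so has a minimizer. Thus $z$ lies in some subdifferential. If $z$ is interior to $K_B$, then $\lambda_B$ is the only minimizer. Distinct bases have distinct $\lambda_B$ because they are simple. Therefore
\[
\sum_B1\{z\in K_B\}=1\{z\in K\}\qquad\text{for almost every }z.
\]

Condition on the values $w$ of the variables $E_i$ attached to $S_B$. Then $z\in K_B$ if and only if $c=B^{-1}(z-\sum w_ia_i)$ satisfies $0\le c_i\le E_i$ for $i\in B$. For $c\ge0$, this has probability $e^{-\one^Tc}$. Since $\one^Tc+\one^Tw=\one^Tz$,
\[
P(z\in K_B)=e^{-\one^Tz}\,v_B(z;S_B).
\]
Put $z=su$ and $c_k(u)=\sum_{|S_B|=k}v_B(u;S_B)$. By homogeneity and Fubini's theorem, for almost every $u\in\Delta$,
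\[
\sum_kc_k(u)\,s^k=e^s\,P(su\in K)\qquad\text{for almost every }s>0.
\]
We have $su\in K$ whenever, for each $j$, the $n+1$ variables attached to the appended copies of $e_j$ have sum at least $s$. Hence $P(su\notin K)=O(s^{n+1})$ as $s\to0$. Comparing coefficients gives $c_n(u)=1/n!$.
\end{proof}

\section{Proofs of Theorems \ref{th:main} and \ref{th:literal}}

\begin{proof}[Proof of Theorem \ref{th:main}]
The first inequality follows from Lemma \ref{lem:avg}. The second is the statement
\begin{equation}\label{eq:goal}
\E\Big\{v(u;Y)\sum_B\Lambda_B(\mu_0)\Big\}\le1.
\end{equation}
Since $v(\cdot\,;Y)$ is continuous on $\Delta$, Fatou's lemma reduces \eqref{eq:goal} to almost every $u$.

Let $\Xi$ be a Poisson process on $\Delta\times(0,\infty)$ with intensity $F(dy)\,dt$. Regard $(y,t)\in\Xi$ as the point $y$ with height $t$, and add the vertices $e_1,\ldots,e_m$ with height $0$. For $\lambda\ge0$, let $\Xi_\lambda$ be the list of the points $y$ of $\Xi$ with $t<\lambda^Ty$. It is a Poisson process with intensity $\lambda^Ty\,F(dy)$. By {\bf A1}, the total mass of this intensity is $\lambda^T\mu_0$.

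Consider a basis $B$ made of $k$ points of $\Xi$ and the added vertices indexed by $Z$, where $1\le k=m-|Z|\le n$. Call it \emph{admissible} if it is simple, $\lambda_B\in C_Z$, and $\Xi_{\lambda_B}$ has $n-k$ points. In that case, let $Y_B$ consist of these $n-k$ points and the $k$ points of $\Xi$ in $B$.

For an admissible basis, $S_B$ consists of $\Xi_{\lambda_B}$ and the $k$ added vertices outside $Z$. Thus $|S_B|=n$, and $S_B$ together with $B$ is the same list as $Y_B$ together with $e_1,\ldots,e_m$. Formula \eqref{eq:hB} then gives two versions of one density, so
\[
v_B(u;S_B)=|\det B|\,v(u;Y_B)\qquad\text{for almost every }u.
\]
The admissible bases with $\max_j(\lambda_B)_j\le T$ involve only the finitely many points of height at most $T$. Apply Lemma \ref{lem:tile} to these points and let $T\to\infty$. By Fubini's theorem, for almost every $u$,
\begin{equation}\label{eq:poisson}
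\E\sum_{B\ \mathrm{admissible}}|\det B|\,v(u;Y_B)\le\frac1{n!}.
\end{equation}

We evaluate the left side by the multivariate Mecke formula (Last and Penrose, 2017, Chapter 4). It states that the expected sum of a nonnegative function over the $k$-point subsets of $\Xi$ is $1/k!$ times its integral against the $k$-fold product of the intensity, with the remaining points distributed as $\Xi$. For fixed $\lambda$, the remaining points almost surely avoid $t=\lambda^Ty$, so the requirement of simplicity can be dropped.

Fix $Z$, and fix $y_1,\ldots,y_k$ with $\det B\neq0$. The substitution $t_i=\lambda^Ty_i$, $i\le k$, maps $C_Z$ one-to-one into $(0,\infty)^k$ and has Jacobian $|\det B|$. The contribution of $Z$ to \eqref{eq:poisson} is therefore
\[
\frac1{k!\,(n-k)!}\int(\det B)^2\Big\{\int_{C_Z}e^{-\lambda^T\mu_0}\prod_{i>k}\lambda^Ty_i\,d\lambda\Big\}\,v(u;Y)\,F^n(dY).
\]
By symmetry in the observations, this equals
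\[
\frac1{n!}\,\E\Big\{v(u;Y)\sum_{|I|=k}\Lambda_{(I,Z)}(\mu_0)\Big\}.
\]
Summing over $Z$ turns \eqref{eq:poisson} into \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:literal}]
First, we record how $h$ changes with the base measure. Let $\beta$ be $\alpha_0$ plus unit atoms at a list $Y$ of $N$ points, and let $\gamma$ have mass $G>0$. The mean under $\mathcal D_{\beta+\gamma}$ is distributed as $(1-R)M_\beta+RM_\gamma$. Here $R\sim\mathrm{Beta}(G,N+m)$, and $M_\beta$ and $M_\gamma$ are the means under $\mathcal D_\beta$ and $\mathcal D_\gamma$, all independent. With $\mathrm B$ the beta function,
\begin{equation}\label{eq:mix}
\begin{aligned}
h(u;\beta+\gamma)&=\E\Big\{(1-R)^{-d}\,h\Big(\frac{u-RM_\gamma}{1-R};\beta\Big)\Big\}\\
&=\frac{(N+d)!}{\mathrm B(G,N+m)}\int_0^1r^{G-1}\,\E\,v(u-rM_\gamma;Y)\,dr,
\end{aligned}
\end{equation}
where $h(\cdot\,;\beta)=0$ outside $\Delta$. By dominated convergence, this version is continuous on $\Delta^\circ$.

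Let $u\in\Delta^\circ$ and $\underline u=\min_ju_j$. Since $u-rM_\gamma\ge(1-r/\underline u)u$, the integral is at least $\underline u^G\,\mathrm B(G,N+1)\,v(u;Y)$. Hence
\begin{equation}\label{eq:add}
h(u;\beta+\gamma)\ge\underline u^{\,G}\,h(u;\beta).
\end{equation}
For $z\in\Delta$, choose $j$ with $z_j\ge1/m$. Monotonicity gives
\[
\int_0^\infty v(u-wz;Y)\,dw\le\int_0^\infty v(u-we_j/m;Y)\,dw,
\]
which means that
\begin{equation}\label{eq:move}
h(u;\beta+\delta_z)\le m\,h(u;\beta+\delta_{e_j}).
\end{equation}

Now let $N=n+m$, $\gamma=\alpha-2\alpha_0$ and $G=A-2m$. Draw $N$ observations from
\[
(1-\epsilon)F+\epsilon\sum_j\mu_{0j}\delta_{e_j},\qquad\epsilon=m/N,
\]
which has mean $\mu_0$. Let $F_N'$ be their empirical distribution, and compute $\bar h_N$ from them. Theorem \ref{th:main} and the first line of \eqref{eq:mix} give
\begin{equation}\label{eq:big}
\E\,\frac{h(u;\gamma+\alpha_0+NF_N')}{\bar h_N(\mu_0)}\le\E(1-R)^{-d}=\prod_{j=1}^d\Big(1+\frac G{N+j}\Big)\le A^d .
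\end{equation}

Let $\Omega$ be the event that exactly $m$ draws come from the second component and that they are distinct. Then
\[
P(\Omega)=\binom Nm\epsilon^m(1-\epsilon)^n\,m!\prod_j\mu_{0j}\ge e^{-m}\,m!\,\underline\mu^{\,m}.
\]
Given $\Omega$, the other draws are an i.i.d.\ sample of size $n$ from $F$, and $NF_N'=\alpha_0+nF_n$. The numerator in \eqref{eq:big} is then $h(u;\alpha+nF_n)$.

To bound the denominator on $\Omega$, move each of the $m$ atoms of $\beta_B$ to a vertex by \eqref{eq:move}. The resulting measure $\beta'$ satisfies $\beta'+\alpha_0\le(m+1)\alpha_0\le\alpha$, and $\alpha-\alpha_0-\beta'$ has mass $G$. Lemma \ref{lem:avg} and \eqref{eq:add} give
\[
\bar h_N(u)\le m^m\,\underline u^{-G}\,h(u;\alpha+nF_n)
\]
for almost every $u$. By continuity, this holds on all of $\Delta^\circ$, and in particular at $\mu_0$. Restricting \eqref{eq:big} to $\Omega$, we obtain
\[
\E\,\frac{h(u;\alpha+nF_n)}{h(\mu_0;\alpha+nF_n)}\le\frac{e^mm^m}{m!}\,A^d\,\underline\mu^{\,m-A}\le C .
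\]
The theorem follows from \eqref{eq:L}.
\end{proof}

\section{Proof of Theorem \ref{th:limit}}

\begin{proof}
We begin with the numerator. Let $\Sigma$ be the covariance matrix of the first $d$ coordinates of $y$. Replacing the last coordinate by $\one^Ty=1$ shows that $\det\Sigma=\det H_0$. It also shows that, when $\one^Tt=0$, the form $Q(t)$ is the quadratic form of $\Sigma^{-1}$ in the first $d$ coordinates of $t$.

Let $M$ have density $h_n$, and write the Dirichlet weights as normalized exponential variables. By the Lindeberg theorem, for almost every data sequence, the first $d$ coordinates of $\sqrt n(M-\bar y)$ converge in law to $N(0,\Sigma)$. The density $h_n$ is log-concave, since $M$ is a linear image of a uniform point of a simplex. If log-concave densities converge weakly to a continuous density, they converge uniformly (Cule and Samworth, 2010, Proposition 2). Since $T_n=O_p(1)$, uniformly over bounded $t$,
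\begin{equation}\label{eq:num}
h_n(\mu_1+t/\sqrt n)=\{1+o_p(1)\}\Big(\frac n{2\pi}\Big)^{d/2}(\det H_0)^{-1/2}\,e^{-Q(t-T_n)/2}.
\end{equation}

For the denominator, substitute $\lambda=n\eta$ in \eqref{eq:Lambda}. This gives
\[
\Lambda_{(I,Z)}(\mu_0)=n^n(\det B)^2\int_{C_Z}e^{nG_{n,I}(\eta)}\,d\eta,\qquad G_{n,I}(\eta)=\frac1n\sum_{i\notin I}\log\eta^Ty_i-\eta^T\mu_0 .
\]
Write $G_n=G_{n,\emptyset}$. Maximizing first over the scale of $\eta$ shows that $n\max_{\eta\ge0}G_n(\eta)=\ell_n(\mu_0)-n$.

Let $U\subset(0,\infty)^m$ be a closed ball centered at $\xi$. Almost surely, $G_n$ and its first two derivatives converge uniformly on $U$ to $\E\log\eta^Ty-\eta^T\mu_0$ and its derivatives. By (B1) and (B2), this limit is strictly concave, with maximizer $\xi$ and Hessian $-H_2$ at $\xi$. Also, $G_{n,I}-G_n=O(1/n)$ on $U$, uniformly in $|I|\le m$. By concavity, there is $c>0$ such that, for large $n$,
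\[
G_{n,I}(\eta)\le G_{n,I}(\xi)-c\|\eta-\xi\|\qquad\text{for all }\eta\in\R_+^m\setminus U\text{ and }|I|\le m.
\]
There are $O(n^m)$ bases, and their determinants are bounded. The region outside $U$, which includes every $C_Z$ with $Z\ne\emptyset$, therefore contributes an exponentially small multiple of $n^ne^{\ell_n(\mu_0)-n}$.

By the Cauchy--Binet formula and Laplace's method, the contribution of $U$ is
\[
n^{n+m}\int_Ue^{nG_n(\eta)}\det\Big(\frac1n\sum_i\frac{y_iy_i^T}{\eta^Ty_i}\Big)d\eta
\sim n^{n+m}e^{\ell_n(\mu_0)-n}\Big(\frac{2\pi}n\Big)^{m/2}\frac{\det H_1}{(\det H_2)^{1/2}}.
\]
Since $(n+d)!\sim\sqrt{2\pi n}\,n^{n+d}e^{-n}$, we have almost surely
\[
\frac1{\bar h_n(\mu_0)}\sim\Big(\frac{2\pi}n\Big)^{d/2}\frac{\det H_1}{(\det H_2)^{1/2}}\,e^{\ell_n(\mu_0)}.
\]
Multiplying by \eqref{eq:num} proves (i).

If $\mu_0=\mu_1$, then $\xi=\one$ and $\kappa=1$. Moreover, $G_n(\one)=-1$ and $\nabla G_n(\one)=T_n/\sqrt n$. A Taylor expansion gives $\ell_n(\mu_0)=Q(T_n)/2+o_p(1)$, which proves (ii).

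For (iii), restrict the integral in $\mathcal E_n$ to $\|\mu(\vartheta)-\mu_1\|\le n^{-1/2}$, and apply (i) and (B3).

For (iv), condition (B2) shows that $F^*(dy)=F(dy)/\xi^Ty$ is a probability distribution with mean $\mu_0$, and that $\xi^T\mu_0=1$. Hence
\[
\E_F\Big\{E_n\Big/\prod_i\xi^Ty_i\Big\}=\E_{F^*}E_n\le1.
\]
Since $\sum_i\log\xi^Ty_i\le\ell_n(\mu_0)$, Markov's inequality gives (iv).
\end{proof}

\section{Proofs of Theorem \ref{th:jeff} and Proposition \ref{pr:bet}}

\begin{proof}[Proof of Theorem \ref{th:jeff}]
For (i), let $\theta>\theta_0$, $q=1-p$ and $\rho=\{1-F(\theta)\}/q$. The number of observations above $\theta_0$ equals $j$ with probability $b(j;n,q)$, and this probability is then the value of $L_J(\theta_0)$. Given $j$, the number above $\theta$ is $\mathrm{Bin}(j,\rho)$. Hence
\[
\E\,\frac{L_J(\theta)}{L_J(\theta_0)}=\sum_{k=0}^nb(k;n,q)\sum_{j=0}^nb(k;j,\rho).
\]
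The term $\rho\,b(k;j,\rho)$ is the probability that success number $k+1$ occurs at trial $j+1$. Therefore
\[
\rho\sum_{j=0}^nb(k;j,\rho)=P\{\mathrm{Bin}(n+1,\rho)\ge k+1\}\le\frac{(n+1)\rho}{k+1}.
\]
For $\rho>0$, and by continuity for $\rho=0$, the expectation is at most
\[
\sum_{k=0}^nb(k;n,q)\,\frac{n+1}{k+1}=\frac{1-p^{n+1}}q\le\frac1q .
\]
For fixed $\rho>q$, the expectation equals $\rho^{-1}P\{\mathrm{Bin}(n+1,\rho)>\mathrm{Bin}(n,q)\}$ with independent binomials, and this tends to $1/\rho$. If $F$ is continuous, we may let $\rho\downarrow q$, so the constant is sharp. For $\theta<\theta_0$, count the observations at or below each value instead.

For (ii), let $r$ be the number of observations above the upper true tertile. There are $n-r+1$ possible splits of the other observations between the first two true cells. The probability of each vector of true cell counts cancels $L_J(\theta_0)$. Given these counts, the cells of $(\theta_1,\theta_2)$ have counts $(n-r,s,r-s)$ with $s\sim\mathrm{Bin}(r,1/2)$. Thus the expectation is
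\[
\sum_{r=0}^n(n-r+1)\,b(r;n,2/3)\sum_{s=0}^rb(s;r,1/2)^2 .
\]
The inner sum is $\binom{2r}r4^{-r}\sim(\pi r)^{-1/2}$. By exponential concentration of $r/n$ at $2/3$, the whole sum is asymptotic to $(n/3)(2\pi n/3)^{-1/2}=\sqrt{n/(6\pi)}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:bet}]
Let $\psi_t(y)=(y-\mu_0)/\{1+t(y-\mu_0)\}$. The function $t\mapsto\E_{F_s}\psi_t(y)$ has a negative derivative, is positive at $0$, and tends to $-\infty$ as $t\uparrow1/\mu_0$. Let $t^*=t^*(s)\in(0,1/\mu_0)$ be its zero. Condition (B2) holds with $\xi^Ty=1+t^*(y-\mu_0)$, so (i) follows from Theorem \ref{th:limit}(i).

We turn to (ii). All constants below are uniform in $s$ and in the strategy. For $t>0$, the function $\psi_t$ is strictly concave in $y$, so $\E_{F_s}\psi_t(y)$ has a positive derivative in $s$. Hence $dt^*/ds$ is bounded below by a positive constant.

Let $p_s$ be the probability function of the first $i-1$ observations. The Fisher information of one observation is $1/\{s(1-s)\}$. By the Cauchy--Schwarz inequality,
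\[
\sum_Y\max_sp_s(Y)\le1+\int_{1/4}^{1/2}\sum_Y|\partial_sp_s(Y)|\,ds\le C\sqrt i .
\]
For each $Y$, the set of $s$ with $|t_i-t^*(s)|\le\varepsilon/\sqrt i$ has length $O(\varepsilon/\sqrt i)$. With $s$ uniform, it follows that
\[
P\big(|t_i-t^*|\le\varepsilon/\sqrt i\big)\le C'\varepsilon .
\]
Apply Markov's inequality to the sum of the indicators of these events, with weights $1/i$. With probability at least $1-2C'\varepsilon$,
\begin{equation}\label{eq:err}
\sum_{i\le n}(t_i-t^*)^2\ge\frac{\varepsilon^2}2\log n .
\end{equation}

Now fix $s$, and put
\[
R_i=\frac{1+t_i(y_i-\mu_0)}{1+t^*(y_i-\mu_0)}=1+(t_i-t^*)\,\psi_{t^*}(y_i).
\]
Given the past, $R_i$ is nonnegative and bounded. It has mean one and variance at least a constant times $(t_i-t^*)^2$. Thus
\[
\rho_i:=\E\big(\sqrt{R_i}\mid\text{past}\big)=1-\tfrac12\E\big\{(\sqrt{R_i}-1)^2\mid\text{past}\big\}\le e^{-c'(t_i-t^*)^2}.
\]
The product $\prod_i\sqrt{R_i}/\rho_i$ has mean one, so it is at most $1/\varepsilon$ with probability at least $1-\varepsilon$. When this and \eqref{eq:err} both hold,
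\[
\log W_n-\ell_n(\mu_0)\le\sum_i\log R_i\le2\log(1/\varepsilon)-c'\varepsilon^2\log n .
\]
Choosing $\varepsilon$ with $(2C'+1)\varepsilon\le\eta$ proves (ii).
\end{proof}

\end{document}
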